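# Exponential Lower Bounds and Exact Rates for Policy-Conditioned Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many moment constraints does it take to certify that a policy is good? A policy-conditioned uncertainty set contains all history-dependent dynamics that reproduce given feature expectations under a reference policy. We show that exponentially many constraints can be necessary. This holds with arbitrary trajectory features, any number of reference policies, and exact expectations, provided the features and reference policies are chosen before seeing data.

Our instances are prediction problems with horizon $T$, $O(T)$ states, and positive outcome probabilities. With subexponentially many constraints, the robust value per step, averaged over instances, is asymptotically no better than that of a constant action. We determine the exact exponent needed to approach the optimal value. For predicting coins with noise level $p$, the required number of constraints is $e^{(h(p)+o(1))T}$, where $Th(p)$ is the causal entropy of the dynamics. For these coins, the whole tradeoff between constraints and robust value equals Steinberg's common-reconstruction rate–distortion curve if and only if $p\ge(2-\sqrt2)/4$.

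## 1 Introduction

The value of a robust Markov decision process (MDP) is a certificate: some policy earns at least that much under every model in the uncertainty set. To obtain less conservative certificates, Tirinzoni, Chen, Petrik, and Ziebart [1] replace state-by-state constraints with a few feature expectations measured under a reference policy. They emphasize the importance of feature design and propose using several reference policies as future work.

We ask how much these two improvements can achieve. We let the designer choose any $d$ functions of the entire trajectory, measure each under its own reference policy, and observe all expectations exactly. The true process is simple: the agent predicts independent outcomes whose distributions vary over time and have full support. The designer knows the family of possible processes, but not the true member.

We obtain three results about the best robust value, averaged over the family: (1) *An exponential barrier:* With $e^{o(T)}$ constraints, the certified improvement over the best constant action is $o(T)$. (2) *An exact exponent:* With $e^{RT}$ constraints, the value is given by a rate–distortion function whenever that function is close enough to the optimal value, and at every rate if the outcomes are sufficiently noisy. (3) *A sharp threshold:* For biased coins, the formula holds at every rate exactly when the noise level is at least $(2-\sqrt2)/4\approx0.146$.

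The barrier does not come from a lack of information. In the coin example, $T$ one-step moments identify the true member of the family, and rectangular sets give nearly optimal certificates from $O(\log T)$ trajectories. The exponential cost is that of excluding dynamics that harm the agent on its own trajectories and restore the moments elsewhere.

Section 2 reviews the model and related work. Section 3 states our results, and Section 4 compares them with rectangular sets. Section 5 discusses limitations. All theorems are proved in Appendix A.

## 2 Background and Related Work

### 2.1 Robust control with moment constraints

At each step $t\le T$, the agent chooses $a_t$, observes an outcome $u_t$, and receives $r(a_t,u_t)\in[0,1]$. Following [1, Section 3.2], policies and dynamics are causally conditioned distributions:

$$\pi(\mathbf a\|\mathbf u)=\prod_t\pi(a_t\mid \mathbf a_{<t},\mathbf u_{<t}),\qquad \tau(\mathbf u\|\mathbf a)=\prod_t\tau(u_t\mid \mathbf a_{\le t},\mathbf u_{<t}).$$

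Both range over polytopes, and the expected return $\rho(\pi,\tau)$ is bilinear. Feature expectations under a fixed reference policy are linear in $\tau$, which makes the uncertainty sets of [1] convex. Rectangular sets [2, 3, 4] instead constrain the next-state distributions at each state separately.

Several earlier lower bounds are related to ours. Kausik et al. [5, Theorem 6] show that hidden memory can cause fitted Q-evaluation to err linearly in the horizon, even with infinite data. Wang [6] determines how many episodes are needed to certify a fixed target policy against history-dependent environments. Neither result optimizes over a budget of moment constraints.

Zanette [7] proves exponential lower bounds for batch reinforcement learning with linear value functions, allowing the best design in advance and exact feedback. We adopt this viewpoint, although his obstacle is identifying the true model. Closest in spirit, Megow, Stein, and Verschae [8, Theorem 20] bound what uncertainty sets defined by few linear measurements can achieve in a search problem. We know of no earlier bound on the number of policy-conditioned constraints that covers arbitrary features and reference policies.

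### 2.2 Coding with side information

Let $\mathcal X,\mathcal A,\mathcal U$ be finite sets, $P$ a distribution on $\mathcal X$, and $W(u|x)$ a channel. **We assume throughout that all entries of $P$ and $W$ are positive.** A decision rule $K(a|x)$ induces the joint law $P(x)W(u|x)K(a|x)$. Define

$$V(R)=\max_K\{\mathbb E\,r(A,U): I(X;A\mid U)\le R\},\tag{1}$$

with information measured in nats. This is Steinberg's rate–distortion function for *common reconstruction* [9], written in terms of reward. His problem is a variant of coding with decoder side information [10, 11].

Since $I(X;A|U)$ is continuous and convex in $K$, the function $V$ is continuous, concave, and nondecreasing. With $\bar W(u)=\sum_xP(x)W(u|x)$, it rises from $V(0)=v_0$ to $v^*$, where

$$v_0=\max_a\sum_u\bar W(u)r(a,u),\qquad v^*=\sum_xP(x)\max_a\sum_uW(u|x)r(a,u).$$

Let $R^*$ be the least rate with $V(R^*)=v^*$. If every $x$ has a unique best action $a^*(x)$, then $R^*=H(a^*(X)\mid U)$.

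## 3 The Number of Constraints Needed for Certification

### 3.1 Designs for Prediction Processes

**Definition 1.** *For $\mathbf x\in\mathcal X^T$, the prediction process $\tau_{\mathbf x}$ is the MDP with a start state and states $(t,u)$, $1\le t\le T$. At step $t$ it moves to $(t,u)$ with probability $W(u|x_t)$, whatever the current state and action, and pays $r(a_t,u)$.*

We draw $\mathbf X\sim P^T$. An agent that knows $\mathbf X$ can earn $v^*$ per step on average, and the best constant action earns $v_0$.

**Definition 2.** *A design of size $d\ge1$ consists of history-dependent reference policies $\tilde\pi_1,\dots,\tilde\pi_d$ and real functions $\phi_1,\dots,\phi_d$ of the trajectory. These may depend on $P,W,r,T$, but not on $\mathbf x$. With $\kappa_i(\tau)=\mathbb E_{\tau,\tilde\pi_i}[\phi_i]$, the uncertainty set and robust value are*

$$\Xi_{\mathbf x}=\{\tau:\kappa(\tau)=\kappa(\tau_{\mathbf x})\},\qquad v(\mathbf x)=\max_\pi\min_{\tau\in\Xi_{\mathbf x}}\rho(\pi,\tau).$$

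*We write $V_T(d)$ for the supremum of $\mathbb E\,v(\mathbf X)/T$ over designs of size at most $d$.*

The sets of [1], with exact moments, are the special case of one reference policy and features that are sums over transitions. Our impossibility results also cover empirical moments with slack, whenever the resulting set contains the true dynamics, because it then contains $\Xi_{\mathbf x}$. Subtracting the entropy regularizer of [1] can only lower the objective.

### 3.2 General Bounds

We measure the noise in the outcomes by $\theta=\min_{x,u}W(u|x)/\bar W(u)>0$. Let $J$ be the smallest power of two with $J\ge\max\{2,1/\theta\}$.

**Theorem 1.** *For every positive $P,W$, every reward $r$, and every $R\ge0$,*

$$V(R)\le\liminf_{T\to\infty}V_T(e^{RT})\le\limsup_{T\to\infty}V_T(e^{RT})\le V((J-1)R).\tag{2}$$

*In particular, if $\theta\ge1/2$, then $V_T(e^{RT})\to V(R)$ for all $R$. For any $\theta$, if $v^*>v_0$, there is $R_0<R^*$ such that $V_T(e^{RT})\to V(R)$ for all $R\ge R_0$.*

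**Corollary 1.** *If $1\le d_T\le e^{o(T)}$, then $V_T(d_T)\to v_0$. Moreover, $V_T(d_T)\to v^*$ requires $d_T\ge e^{(R^*-o(1))T}$, and $d_T=e^{R^*T}$ suffices.*

To attain $V(R)$, we take a codebook of action sequences and group it into bins. A codeword unrelated to $\mathbf x$ rarely matches the outcomes. Since probabilities cannot be negative, nature has almost no probability to move from such codewords. Exponentially many codewords can therefore share $O(T)$ constraints.

For the converse, nature behaves truthfully until the agent's actions reveal slightly more than $(J-1)\ln d$ nats about $\mathbf x$ beyond what the outcomes reveal. It then makes the outcomes less predictable. The pattern of monitoring followed by punishment is familiar from repeated games [12]. The main difficulty is that punished trajectories are exponentially unlikely under the truth, so features could give them enormous weight. We use a sequence of couplings to show that a $d$-dimensional feature space cannot do this for most $\mathbf x$.

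### 3.3 A Sharp Noise Threshold

In the *coin family*, $\mathcal X=\mathcal A=\mathcal U=\{\pm1\}$ and $P$ is uniform. Each outcome differs from $x_t$ with probability $p\in(0,1/2)$, and $r(a,u)=\mathbb 1[a=u]$.

By symmetry and convexity, it suffices in (1) to use rules that flip $x$ with some probability $D\le1/2$. Let $h$ be the binary entropy and $p\star D=p(1-D)+(1-p)D$. Then $R^*=h(p)$, and

$$V(R)=1-p\star D\qquad\text{when}\qquad R=h(p\star D)-h(D).\tag{3}$$

Here $\theta=2p$, so Theorem 1 gives the full tradeoff for $p\ge1/4$. A different adversary extends this range as far as possible.

**Theorem 2.** *In the coin family, $V_T(e^{RT})\to V(R)$ for all $R\ge0$ if and only if $p\ge(2-\sqrt2)/4$. For smaller $p$, we have $\liminf_TV_T(e^{RT})>V(R)$ for all sufficiently small $R>0$.*

Below the threshold, it is cheap enough to describe a prediction whose failure is exponentially unlikely. Constraints on such rare failures certify additional reward after the first codebook is exhausted. This does not help small designs, for which we have a finite-horizon bound.

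**Corollary 2.** *In the coin family, for each $p\in(0,1/2)$ there is a constant $C_p$ such that, for all $d,T\ge1$,*

$$V_T(d)\le\frac12+C_p\sqrt{\frac{\ln(2dT)}{T}}.$$

## 4 Comparison with Rectangular Sets

Table 1 evaluates (3) at $p=0.3$, where random guessing earns $0.5$ per step and the optimal policy earns $0.7$.

Table 1: Constraints needed to certify a given reward per step as $T\to\infty$, for $p=0.3$. Exponents are rounded.

| Certified reward | 0.50 | 0.60 | 0.66 | 0.70 |
|---|---|---|---|---|
| Constraints | $1$ | $2^{0.160T}$ | $2^{0.456T}$ | $2^{0.881T}$ |

These exponents are unchanged if the certificate must hold for every $\mathbf x$. The designs of Appendix A.1 succeed for at least half of all $\mathbf x$, and the family is invariant under coordinatewise sign changes. By a union bound, some $T+1$ sign-changed copies of a design together succeed for all $\mathbf x$.

Now consider rectangular sets on the same family. Under the uniform policy, a trajectory visits each of the $O(T)$ nonterminal state–action pairs with probability at least $p/2$. By Chernoff and union bounds, $O(\ln(T/\delta)/(p\varepsilon^2))$ trajectories estimate all transition probabilities within $\varepsilon$ with probability $1-\delta$. Intervals of half-width $\varepsilon$ then contain the truth, and playing $\mathbf x$ has robust return at least $(1-p-2\varepsilon)T$. This holds even if nature chooses from the intervals anew after every history.

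## 5 Conclusion & Future Work

On prediction processes with positive outcome probabilities, policy-conditioned sets designed in advance need exponentially many constraints to certify a linear average improvement over a constant action. Better features and additional reference policies do not remove this cost.

Our bounds concern the robust value, and a policy may perform better than its certificate. They also require a design fixed in advance: once $\mathbf x$ is known, the exact return of its optimal policy is a single sufficient constraint. They do not apply when nature is restricted to Markovian dynamics. Our matching constructions use trajectory features and exact expectations, and are not intended as practical algorithms.

The exact tradeoff for coins with $p<(2-\sqrt2)/4$ remains open at rates below $R_0$.

# A Proofs

Channels applied to sequences act independently on each coordinate.

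## A.1 Constructing Designs

Every linear functional of $\tau$ is a feature expectation under the uniform reference policy: multiply its coefficients by $|\mathcal A|^T$. We may therefore specify a design by listing linear functionals. The construction combines random binning [10, 11] with bit tests from group testing [13].

**Lemma 1.** *Let $K$ satisfy $I(X;A|U)<R$, and let $\gamma>0$. For large $T$ there are sequences $\mathbf a^i\in\mathcal A^T$, sets $E_i\subseteq\mathcal U^T$, an index map $i(\mathbf x)$, and a design of size at most $e^{RT}$ with the following properties. Write $f_i(\tau)=\sum_{\mathbf u\in E_i}\tau(\mathbf u\|\mathbf a^i)$.*

1. *If $\mathbf u\in E_i$, then $(\mathbf a^i,\mathbf u)$ has return at least $T(\mathbb E\,r(A,U)-\gamma)$.*
2. *With probability $1-o(1)$ over $\mathbf X$, both $\sum_if_i(\tau_{\mathbf X})\le e^{RT}$ and $\min_{\tau\in\Xi_{\mathbf X}}f_{i(\mathbf X)}(\tau)\ge1-o(1)$ hold.*

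*Proof.* Put $I=I(X;A|U)=I(X;A)-I(A;U)$, and decrease $\gamma$ so that $I+4\gamma<R$. Draw $N=\lceil e^{T(I(X;A)+\gamma)}\rceil$ independent codewords $\mathbf a^i$ with i.i.d. letters distributed as $A$. Assign each independently and uniformly to one of $N'=\lceil e^{T(I+3\gamma)}\rceil$ bins.

For actions of positive probability, let $\iota(a,u)=\ln(\Pr(a|u)/\Pr(a))$. This is finite because $W>0$. Let $E_i$ consist of the $\mathbf u$ that satisfy the return bound in property 1 and

$$\sum_t\iota(a^i_t,u_t)\ge T(I(A;U)-\gamma).$$

The covering lemma [14, Lemma 3.3] states that, for each $\delta>0$, with probability $1-o(1)$ some codeword has joint empirical distribution with $\mathbf X$ within $\delta$ of the law of $(X,A)$. Let $i(\mathbf X)$ be the first such index, or $1$ if there is none. For small $\delta$, Hoeffding's inequality gives $f_{i(\mathbf X)}(\tau_{\mathbf X})\ge1-o(1)$ on this event.

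For fixed $\mathbf u$, the variable $\exp\sum_t\iota(a_t^i,u_t)$ has mean one over the codeword. Hence $\Pr(\mathbf u\in E_i)\le e^{-T(I(A;U)-\gamma)}$, and

$$\mathbb E\sum_if_i(\tau_{\mathbf X})\le2e^{T(I+2\gamma)}.$$

Let $\eta$ be the sum of $f_i(\tau_{\mathbf X})$ over the other indices in the bin of $i(\mathbf X)$. The bins are independent of $\mathbf X$ and the codewords, so $\mathbb E\eta\le2e^{-\gamma T}$. By Markov's inequality, with probability $1-o(1)$ we have $\eta\le e^{-\gamma T/2}$ and $\sum_if_i(\tau_{\mathbf X})\le e^{RT}$. Fix codewords and bins for which these events and the covering event hold with probability $1-o(1)$ over $\mathbf X$.

Label the indices with $\ell=\lceil\log_2N\rceil=O(T)$ bits. For each bin, bit position, and bit value, constrain the sum of $f_i$ over the indices in that bin with that bit. This uses $2\ell N'\le e^{RT}$ constraints.

Let $\tau\in\Xi_{\mathbf X}$. Every other index in the bin of $i(\mathbf X)$ differs from $i(\mathbf X)$ in some bit. These indices are therefore covered by $\ell$ constrained sums, each at most $\eta$. As all $f_i$ are nonnegative, their total under $\tau$ is at most $\ell\eta$. The total of the whole bin is preserved, so $f_{i(\mathbf X)}(\tau)\ge f_{i(\mathbf X)}(\tau_{\mathbf X})-\ell\eta$. ∎

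## A.2 Tools for the Converses

**Duality.** Fix a design of size $d$, and let $\pi_{\mathbf x}$ attain $v(\mathbf x)$. Linear programming duality gives $\omega_{\mathbf x}\in\mathbb R^d$ such that, for all dynamics $\tau$,

$$v(\mathbf x)\le\rho(\pi_{\mathbf x},\tau)+\omega_{\mathbf x}\cdot(\kappa(\tau)-\kappa(\tau_{\mathbf x})).\tag{4}$$

Since returns lie in $[0,T]$,

$$\omega_{\mathbf x}\cdot(\kappa(\tau)-\kappa(\tau_{\mathbf x}))\ge-T.\tag{5}$$

Write $\omega\cdot\kappa(\tau)=\sum_{\mathbf a,\mathbf u}F_\omega(\mathbf a,\mathbf u)\tau(\mathbf u\|\mathbf a)$, where $F_\omega=\sum_i\omega_i\tilde\pi_i\phi_i$. For $\mathbf u\in\mathcal U^t$ and $\mathbf y\in\mathcal U^{T-t}$, define a vector indexed by $\mathbf a\in\mathcal A^t$:

$$Q_\omega(\mathbf u,\mathbf y)(\mathbf a)=\sum_{\mathbf a'\in\mathcal A^{T-t}}F_\omega(\mathbf a\mathbf a',\mathbf u\mathbf y).$$

The map $\omega\mapsto Q_\omega$ is linear and does not depend on $\mathbf x$.

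**Dimension.** The size of the design enters only through the next lemma. It is the maximal-determinant argument behind Auerbach bases and barycentric spanners [15].

**Lemma 2.** *Let $0<q\le1$, and let $M:\mathbb R^d\to\mathbb R^n$ be a random linear map with finite support. Put $\nu(\omega)=(\mathbb E\|M\omega\|_1^q)^{1/q}$. There is a nonnegative vector $\Gamma$, a function of $M$, such that $\mathbb E\|\Gamma\|_1^q\le d$ and $|M\omega|\le\nu(\omega)\Gamma$ coordinatewise for all $\omega$.*

*Proof.* Quotient out the common kernel of the maps, so that $\{\nu=1\}$ is compact. Choose a basis $(e_i)$ in this set with maximal absolute determinant. By Cramer's rule, every $\omega$ has coefficients of absolute value at most $\nu(\omega)$ in this basis. Take $\Gamma=\sum_i|Me_i|$ and use subadditivity of $z\mapsto z^q$. ∎

**Scores.** Let $P(x|u)$ be the posterior under $P$ and $W$. Call a real function $s(x,a,u)$ a *score* if

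$$\sum_xP(x|u)e^{s(x,a,u)}\le1\quad\text{for all }a,u.$$

Put $S_t=\sum_{i\le t}s(x_i,a_i,u_i)$. For fixed $(\mathbf a,\mathbf u)$, the mean of $e^{S_t}$ under the posterior of $\mathbf x_{\le t}$ given $\mathbf u$ is at most one.

For $\mu\ge0$, define

$$c(x)=\max_a\sum_uW(u|x)[r(a,u)-\mu s(x,a,u)],\qquad C(\mu)=\max_K[\mathbb E\,r-\mu I(X;A|U)],$$

and let $\bar c=\mathbb E\,c(X)$.

**Lemma 3.** *We have $\inf_s\bar c\le C(\mu)$ and $\inf_{\mu\ge0}[C(\mu)+\mu R]=V(R)$.*

*Proof.* Take $s=\ln(\hat P(x|a,u)/P(x|u))$ for a positive conditional distribution $\hat P$. The function $\mathbb E[r-\mu s]$ is linear in $K$ and convex in $\hat P$. Its maximum over $K$ is $\bar c$. By Gibbs' inequality, its infimum over $\hat P$ is $\mathbb E\,r-\mu I(X;A|U)$. Since $K$ ranges over a compact convex set, the minimax theorem gives the first claim. Applied to $\mathbb E\,r+\mu(R-I(X;A|U))$, it gives the second. ∎

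Given $L>0$, let $\sigma$ be the first $t$ with $S_t\ge L$, or $T$ if there is none.

**Lemma 4.** *Suppose $\tau^\circ_{\mathbf x}$ agrees with $\tau_{\mathbf x}$ through step $\sigma$. Suppose also that, under $(\pi_{\mathbf X},\tau^\circ_{\mathbf X})$, the expected return after $\sigma$ is at most $\mathbb E\sum_{t>\sigma}w(X_t)+\Delta$ for some function $w$. With $\bar w=\mathbb E\,w(X)$,*

$$\mathbb E\rho(\pi_{\mathbf X},\tau^\circ_{\mathbf X})\le T\max\{\bar c,\bar w\}+\mu(L+\|s\|_\infty)+2\sqrt{T\operatorname{Var}(c(X)-w(X))}+\Delta.$$

*Proof.* The event $\{t\le\sigma\}$ is determined before step $t$, and $S_\sigma\le L+\|s\|_\infty$. The expected return through $\sigma$ is therefore at most $\mathbb E\sum_{t\le\sigma}c(X_t)+\mu(L+\|s\|_\infty)$. Next,

$$\mathbb E\Big[\sum_{t\le\sigma}c(X_t)+\sum_{t>\sigma}w(X_t)\Big]\le T\max\{\bar c,\bar w\}+\mathbb E\max_{m\le T}\Big|\sum_{t\le m}\big(c(X_t)-w(X_t)-\bar c+\bar w\big)\Big|.$$

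Doob's $L^2$ inequality bounds the last term. ∎

## A.3 Making the Outcomes Less Predictable

Fix $0<\theta'\le\theta$ and an integer $j\ge1$ with $2^j\theta'\le1$. The channel $W^\circ=(W-\theta'\bar W)/(1-\theta')$ has output marginal $\bar W$. Define

$$W_k=(1-2^k\theta')W^\circ+2^k\theta'\bar W,\qquad 0\le k\le j,$$

so that $W_0=W$.

For fixed $1\le t<T$, let $\mathbf U\sim W(\cdot|\mathbf X_{\le t})$, and abbreviate

$$Q(\mathbf y)=Q_{\omega_{\mathbf X}}(\mathbf U,\mathbf y),\qquad \|z\|_S=\sum_{\mathbf a\in\mathcal A^t}e^{S_t(\mathbf X,\mathbf a,\mathbf U)}|z(\mathbf a)|.$$

**Lemma 5.** *Given $\mathbf X$, there is a coupling of $\mathbf Y_0\sim W_0(\cdot|\mathbf X_{>t})$ and $\mathbf Y_j\sim W_j(\cdot|\mathbf X_{>t})$, conditionally independent of $\mathbf U$, such that for $q=2^{-j}$,*

$$\mathbb E\|Q(\mathbf Y_j)-Q(\mathbf Y_0)\|_S^q\le4j\,d^{1-q}(2T)^q.$$

*Proof.* Let $\mathbf Y_k\sim W_k(\cdot|\mathbf X_{>t})$ be conditionally independent of $\mathbf U$ given $\mathbf X$. Put

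$$\bar Q=\mathbb E[Q(\mathbf Y_0)\mid\mathbf X,\mathbf U],\qquad q_k=2^{-k},\qquad m_k=\mathbb E\|Q(\mathbf Y_k)-\bar Q\|_1^{q_k}.$$

*Initial bound.* Let nature be truthful for $t$ steps and then draw two independent truthful continuations $\mathbf Y,\mathbf Y'$. After the action prefix $\mathbf a$, it emits the continuation with the smaller value of $Q(\cdot)(\mathbf a)$. These dynamics are causal. The left side of (5) for them equals $-\frac12\mathbb E[\|Q(\mathbf Y)-Q(\mathbf Y')\|_1\mid\mathbf X=\mathbf x]$. Jensen's inequality now gives $m_0\le2T$.

*One coupling.* Fix $1\le k\le j$. Independently for each $i>t$, draw two pairs $(x_i^0,y_i^0)$ and $(x_i^1,y_i^1)$, each with law $P(x)W^\circ(y|x)$. Make the pairs independent with probability $2^k\theta'$ and identical otherwise. Independently draw $(\mathbf X_{\le t},\mathbf U)$ and two uniform bit strings $b,b'$. Set $X_i=x_i^{b_i}$ for $i>t$, and write $\mathbf y^b=(y_i^{b_i})_{i>t}$.

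The outcome $y_i^{1-b_i}$ comes from a pair independent of $X_i$ with probability $2^k\theta'$. For $y_i^0$ and $y_i^{b'_i}$, this probability is halved. Thus, given $\mathbf X$, the string $\mathbf y^{1-b}$ has law $W_k$, while $\mathbf y^0$ and $\mathbf y^{b'}$ each have law $W_{k-1}$.

Let $Z$ consist of $\mathbf U$ and all the pairs. Conditionally on $Z$, apply Lemma 2 with exponent $q_{k-1}$ to the map

$$\omega\mapsto Q_\omega(\mathbf U,\mathbf y^{b'})-Q_\omega(\mathbf U,\mathbf y^0).$$

This gives $\nu$ and a vector $\Gamma_{b'}$ for each bit string $b'$. Passing through $\bar Q$ with the triangle inequality shows that $\mathbb E\,\nu(\omega_{\mathbf X})^{q_{k-1}}\le2m_{k-1}$.

Given $(Z,b)$, the vector $\Gamma_{1-b}$ is fixed and $\mathbf X_{\le t}$ has its posterior law given $\mathbf U$. The score property and Jensen's inequality give

$$\mathbb E\|\Gamma_{1-b}\|_S^{q_{k-1}}\le\mathbb E\|\Gamma_{1-b}\|_1^{q_{k-1}}\le d,$$

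where the last step uses that $1-b$ is uniform and independent of $Z$. Since $|Q(\mathbf y^{1-b})-Q(\mathbf y^0)|\le\nu(\omega_{\mathbf X})\Gamma_{1-b}$, Cauchy–Schwarz yields

$$\mathbb E\|Q(\mathbf y^{1-b})-Q(\mathbf y^0)\|_S^{q_k}\le\sqrt{2d\,m_{k-1}}.\tag{6}$$

*Iteration.* The zero function is a score, so (6) also holds for $\|\cdot\|_1$. Consequently,

$$m_k\le\sqrt{2dm_{k-1}}+\sqrt{m_{k-1}}\le(1+\sqrt2)\sqrt{dm_{k-1}}.$$

As $(1+\sqrt2)\sqrt6<6$, induction gives $m_k\le6d^{1-q_k}(2T)^{q_k}$. The right side of (6) is thus at most $4d^{1-q_k}(2T)^{q_k}$.

Conditionally on $\mathbf X$, join these couplings into a Markov chain $\mathbf Y_0,\dots,\mathbf Y_j$. Since $q\le q_k$, Jensen's inequality gives $\mathbb E\|Q(\mathbf Y_k)-Q(\mathbf Y_{k-1})\|_S^q\le4d^{1-q}(2T)^q$. Summing over $k$ proves the lemma. ∎

**Lemma 6.** *Let $w(x)=\max_a\sum_uW_j(u|x)r(a,u)$ and $L=(2^j-1)\ln d+2^j\ln(8jT^3)$. For every score and every $\mu\ge0$,*

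$$\mathbb E\,v(\mathbf X)\le T\max\{\bar c,\bar w\}+\mu(L+\|s\|_\infty)+2\sqrt{T\operatorname{Var}(c(X)-w(X))}+2.$$

*Proof.* We define two dynamics that are truthful through $\sigma$. If $\sigma=t<T$ with prefix $(\mathbf a,\mathbf u)$, both draw $(\mathbf Y_0,\mathbf Y_j)$ from Lemma 5. Let $G=Q(\mathbf Y_j)-Q(\mathbf Y_0)$. The dynamics $\tau^\circ_{\mathbf x}$ always emit $\mathbf Y_j$. The dynamics $\tau'_{\mathbf x}$ emit $\mathbf Y_j$ if $|G(\mathbf a)|\le\pi_{\mathbf x}(\mathbf a\|\mathbf u)$, and emit $\mathbf Y_0$ otherwise.

Always emitting $\mathbf Y_0$ would reproduce $\tau_{\mathbf x}$. Therefore

$$\omega_{\mathbf x}\cdot(\kappa(\tau'_{\mathbf x})-\kappa(\tau_{\mathbf x}))=\sum_{t<T}\ \sum_{(\mathbf a,\mathbf u):\sigma=t}W(\mathbf u|\mathbf x_{\le t})\,\mathbb E\Big[G(\mathbf a)\,\mathbb 1\big[|G(\mathbf a)|\le\pi_{\mathbf x}(\mathbf a\|\mathbf u)\big]\Big].$$

This is at most $\sum_{t<T}\Pr(\sigma=t)\le1$.

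Let $q=2^{-j}$. The event $\sigma=t<T$ implies $S_t\ge L$, and $\sum_{\mathbf a}\pi_{\mathbf x}(\mathbf a\|\mathbf u)=1$. Under $\pi_{\mathbf X}$, the two dynamics thus differ with probability at most

$$\sum_{t<T}\mathbb E\min\{1,e^{-L}\|G\|_S\}\le\sum_{t<T}e^{-qL}\,\mathbb E\|G\|_S^q\le Te^{-qL}\,4jd^{1-q}(2T)^q\le\frac1T.$$

Applying (4) to $\tau'_{\mathbf x}$ gives $\mathbb E\,v(\mathbf X)\le\mathbb E\rho(\pi_{\mathbf X},\tau^\circ_{\mathbf X})+2$. After $\sigma$, the outcomes of $\tau^\circ_{\mathbf x}$ are independent with laws $W_j(\cdot|x_i)$. Lemma 4 applies with $\Delta=0$. ∎

## A.4 Proofs of Theorem 1 and the Corollaries

*Proof of Theorem 1.* For $R>0$, play $\mathbf a^{i(\mathbf x)}$ from Lemma 1. Letting $\gamma\to0$ and using continuity of $V$ proves the first inequality in (2). For $R=0$, constrain only the return of the best constant action.

For the last inequality, apply Lemma 6 with $\theta'=1/J$ and $2^j=J$. Then $W_j=\bar W$, so $w\equiv v_0\le C(\mu)$. Let $T\to\infty$ and then optimize the score using Lemma 3:

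$$\limsup_TV_T(e^{RT})\le C(\mu)+\mu(J-1)R.$$

Taking the infimum over $\mu$ proves (2).

Now assume $v^*>v_0$, so that $R^*>0$. Take $j=1$ and $\theta'=\min\{\theta,1/2\}$. Then $W_1$ is a mixture of $W$ and $\bar W$ with weight $\theta'/(1-\theta')$ on $\bar W$, which implies $\bar w<v^*$. Put $\mu_0=(v^*-\bar w)/R^*$. For $0\le\mu\le\mu_0$, we have $C(\mu)\ge v^*-\mu R^*\ge\bar w$. Lemmas 3 and 6 then give

$$\limsup_TV_T(e^{RT})\le C(\mu)+\mu R.\tag{7}$$

Let $R_0$ maximize $V(R)-\mu_0R$. Clearly $R_0\le R^*$, and we claim the inequality is strict. Take a rule $K$ with reward $v^*$ and information $R^*$, and an action $a$ that it uses. Since $v^*>v_0$, this action is suboptimal for some $x$, so $K(a|x)=0$. At this $x$, move probability $\eta$ to $a$ from an action that has positive probability there.

The reward changes by $O(\eta)$. So does $H(A|U)$, because both actions already have positive probability given every $u$. However, $H(A|X)$ increases by $P(x)\eta\ln(1/\eta)-O(\eta)$. As $I(X;A|U)=H(A|U)-H(A|X)$, the quantity $\mathbb E\,r-\mu_0I(X;A|U)$ strictly increases for small $\eta$. This proves the claim.

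At every $R\ge R_0$, the concave function $V$ has a supergradient $\mu\in[0,\mu_0]$. For this $\mu$, the right side of (7) equals $V(R)$. ∎

*Proof of Corollary 1.* For the first claim, let $R\downarrow0$ in (2). Sufficiency of $e^{R^*T}$ is the first inequality of (2). Necessity is trivial if $v^*=v_0$. Otherwise it follows because $V_T(e^{RT})\to V(R)<v^*$ for $R_0\le R<R^*$. ∎

*Proof of Corollary 2.* Put $\alpha=1-2p$. For $\lambda>0$, Hoeffding's lemma shows that $s=\lambda a(x-\alpha u)-\lambda^2/2$ is a score. With $\mu=\alpha/(2\lambda(1-\alpha^2))$, we get $c\equiv1/2+\mu\lambda^2/2$. Apply Lemma 6 with $\theta'=1/J$, $2^j=J$, and $\lambda=\sqrt{L/T}$. Since $w\equiv1/2$, it gives $\mathbb E\,v(\mathbf X)\le T/2+O_p(\sqrt{TL})$, where $L=O_p(\ln(2dT))$. ∎

## A.5 Proof of Theorem 2

Put $\alpha=1-2p$, so that $W(u|x)=P(x|u)=(1+\alpha xu)/2$. The condition $p\ge(2-\sqrt2)/4$ is equivalent to $\alpha^2\le1/2$.

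### The formula holds when $\alpha^2\le1/2$

**A two-point inequality.** For $\lambda\ge0$, tilt the outcome against the action:

$$W^\lambda(u|x,a)=\frac{W(u|x)e^{-\lambda au}}{\cosh\lambda-\alpha ax\sinh\lambda}.$$

With $y=au$, the posterior second moment of the likelihood ratio is

$$B_\lambda(y):=\sum_xP(x|u)\Big(\frac{W^\lambda(u|x,a)}{W(u|x)}\Big)^2=e^{-2\lambda y}\,\frac{\cosh^2\lambda+\alpha^2\sinh^2\lambda+2y\alpha^2\cosh\lambda\sinh\lambda}{(\cosh^2\lambda-\alpha^2\sinh^2\lambda)^2}.$$

When $y=1$, the likelihood ratio is at most one, so $B_\lambda(1)\le1$. Also $B_\lambda(1)\to0$ as $\lambda\to\infty$. Writing $\zeta=\sinh^2\lambda$, we have

$$B_\lambda(1)B_\lambda(-1)=\frac{1+2(1-\alpha^2)(1+2\alpha^2)\zeta+(1-\alpha^2)(1+3\alpha^2)\zeta^2}{(1+(1-\alpha^2)\zeta)^4}\le1.\tag{8}$$

The inequality follows by comparing coefficients: $\alpha^2\le1/2$ gives $1+2\alpha^2\le2$ and $1+3\alpha^2\le6(1-\alpha^2)$.

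**The punishment.** Fix $\bar\lambda$ with $B_{\bar\lambda}(1)\le p(1-p)$, and let $H=\lceil\sqrt T\rceil+1$. The dynamics $\tau^\circ_{\mathbf x}$ are truthful through $\sigma$. At a later step $t$, let $z=\sum_{\sigma<i<t}a_iu_i$. If $z=H$, nature emits $-a_t$. Otherwise it uses the tilt

$$\lambda_z=\bar\lambda\max\{z,0\}/(H-1).$$

The walk $z$ never exceeds $H$, so the return after $\sigma$ is at most $(T-\sigma+H)/2$.

For a fixed prefix $(\mathbf a,\mathbf u)$, let $\Lambda_m$ be the likelihood ratio relative to $\tau_{\mathbf x}$ when the punishment starts after step $m$. We claim that, under the product posterior of $\mathbf x$ given $\mathbf u$,

$$\mathbb E\Lambda_m^2\le e^{C_p'\sqrt T}\tag{9}$$

for a constant $C_p'$.

The walk is determined by $(\mathbf a,\mathbf u,m)$, so this expectation is a product of one-step second moments. It vanishes if the walk exceeds $H$. Otherwise, crossings of edges below zero contribute one. Pair each downward crossing of an edge $\{z,z+1\}$, $z\ge0$, with the preceding upward crossing of that edge.

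For $z\le H-2$, inequality (8) bounds the contribution of a pair by

$$B_{\lambda_z}(1)B_{\lambda_{z+1}}(-1)\le B_{\lambda_{z+1}}(-1)/B_{\lambda_z}(-1)\le e^{C_p'/H},$$

because $\ln B_\lambda(-1)$ is Lipschitz on $[0,\bar\lambda]$. For $z=H-1$, the pair contributes $B_{\bar\lambda}(1)/(p(1-p))\le1$. Unpaired upward crossings contribute at most one. This proves (9).

**The effect on the constraints.** For $\mathbf a\in\mathcal A^t$ and $\mathbf u\in\mathcal U^{t-1}$, define

$$G_\omega(\mathbf u)(\mathbf a)=\mathbb E_{\mathbf Y\sim W(\cdot|\mathbf x_{>t})}\big[Q_\omega((\mathbf u,1),\mathbf Y)(\mathbf a)-Q_\omega((\mathbf u,-1),\mathbf Y)(\mathbf a)\big].$$

Replacing $\tau_{\mathbf x}$ by $\tau$ one step at a time gives

$$\omega\cdot(\kappa(\tau)-\kappa(\tau_{\mathbf x}))=\sum_t\sum_{\mathbf a,\mathbf u}\tau(\mathbf u\|\mathbf a_{<t})\,[\tau(1|\mathbf a,\mathbf u)-W(1|x_t)]\,G_\omega(\mathbf u)(\mathbf a).\tag{10}$$

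Abbreviate $G=G_{\omega_{\mathbf X}}(\mathbf U)$, where $\mathbf U\sim W(\cdot|\mathbf X_{<t})$. Nature can change the probability of outcome $1$ by $-p\operatorname{sign}G(\mathbf a)$ at step $t$ alone. Equations (5) and (10) then imply $\mathbb E\|G\|_1\le T/p$.

The map $\omega\mapsto G_\omega(\mathbf u)$ depends only on $(t,\mathbf u,\mathbf x_{>t})$. Lemma 2, applied to this single map with $q=1$, gives $|G|\le\|G\|_1\Gamma$. Here $\|\Gamma\|_1\le d$, and $\Gamma$ also depends only on $(t,\mathbf u,\mathbf x_{>t})$.

Let $\tau'_{\mathbf x}$ follow $\tau^\circ_{\mathbf x}$ until the first $t>\sigma$ with $|G(\mathbf a)|>\pi_{\mathbf x}(\mathbf a\|\mathbf u)/T$, and be truthful from that step on. By (10), $\omega_{\mathbf x}\cdot(\kappa(\tau'_{\mathbf x})-\kappa(\tau_{\mathbf x}))\le1$.

Write $\pi(\mathbf a)=\pi_{\mathbf X}(\mathbf a\|\mathbf U)$. The probability that the punishment is abandoned at step $t$ is at most

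$$\begin{aligned}
\mathbb E\sum_{\mathbf a}\mathbb 1[\sigma<t]\,\Lambda_\sigma\,\pi(\mathbf a)\,\mathbb 1[\pi(\mathbf a)<T|G(\mathbf a)|]
&\le\sqrt T\,\mathbb E\sum_{\mathbf a}\mathbb 1[\sigma<t]\,\Lambda_\sigma\sqrt{\pi(\mathbf a)\|G\|_1\Gamma(\mathbf a)}\\
&\le\Big(\frac{T^2}{p}\ \mathbb E\sum_{\mathbf a}\Gamma(\mathbf a)\,\mathbb 1[\sigma<t]\,\Lambda_\sigma^2\Big)^{1/2}.
\end{aligned}$$

We have $\mathbb 1[\sigma<t]\Lambda_\sigma^2\le\sum_{m<t}e^{S_m-L}\Lambda_m^2$. Given $(\mathbf U,\mathbf X_{>t})$ and for fixed $\mathbf a$, the factors $e^{S_m}$ and $\Lambda_m^2$ depend on disjoint sets of independent coordinates of $\mathbf X_{<t}$. By the score property and (9), the last expectation is at most $dTe^{C_p'\sqrt T-L}$.

Take $L=\ln(dT^7/p)+C_p'\sqrt T$. The total probability of abandonment is then at most $1/T$. Equation (4) gives $\mathbb E\,v(\mathbf X)\le\mathbb E\rho(\pi_{\mathbf X},\tau^\circ_{\mathbf X})+2$. Apply Lemma 4 with $w\equiv1/2\le C(\mu)$ and $\Delta=H/2$, followed by Lemma 3. This yields $\limsup_TV_T(e^{RT})\le V(R)$, and Theorem 1 supplies the matching bound.

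### The formula fails when $\alpha^2>1/2$

For $b\in(0,1)$, put

$$\xi_1=\ln2-h\big(\tfrac{1-b}2\big)=\frac{b^2}{2}+O(b^4).$$

A uniform string in $\{\pm1\}^n$ has inner product at least $bn$ with a given string with probability $e^{-n\xi_1+o(n)}$. Let $\xi>\xi_1$. For large $n$, random choice and a union bound give a set $\mathcal C$ of at most $e^{n\xi}/2$ strings such that every $\mathbf x'\in\{\pm1\}^n$ has some $\mathbf c\in\mathcal C$ with $\langle\mathbf c,\mathbf x'\rangle\ge bn$.

For such a pair, $\mathbf U'\sim W(\cdot|\mathbf x')$, and $\lambda>0$, Chernoff's bound gives $\Pr(\langle\mathbf c,\mathbf U'\rangle\le\beta n)\le e^{-n\xi_2}$, where

$$\xi_2=-\lambda\beta-\tfrac{1+b}2\ln(\cosh\lambda-\alpha\sinh\lambda)-\tfrac{1-b}2\ln(\cosh\lambda+\alpha\sinh\lambda).$$

At $\beta=0$ and $\lambda=\alpha b/(1-\alpha^2)$,

$$\xi_2=\frac{\alpha^2}{1-\alpha^2}\cdot\frac{b^2}2+O(b^3).$$

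Since $\alpha^2>1/2$, this exceeds $\xi_1$ for small $b$. By continuity, we can fix $b,\beta>0$ and $\xi$ with $\xi_1<\xi<\xi_2$.

Take $0<R<\xi$ small enough that $V(R)<(1+\beta)/2$, and set $n=\lfloor RT/\xi\rfloor$. On the first $T-n$ steps, use Lemma 1 at rate $R$ with a rule whose reward is at least $V(R)-\gamma$. For each $\mathbf c\in\mathcal C$, add the functional

$$\Psi_{\mathbf c}(\tau)=\sum_i\ \sum_{\mathbf u\in E_i}\ \sum_{\mathbf u':\langle\mathbf c,\mathbf u'\rangle\le\beta n}\tau(\mathbf u\mathbf u'\|\mathbf a^i\mathbf c).$$

For large $T$, the design has size at most $e^{R(T-n)}+e^{RT}/2\le e^{RT}$.

Suppose the first $T-n$ coordinates of $\mathbf x$ satisfy property 2 of Lemma 1, and let $\mathbf c$ cover the last $n$ coordinates. Every $\tau\in\Xi_{\mathbf x}$ then satisfies

$$\Psi_{\mathbf c}(\tau)=\Psi_{\mathbf c}(\tau_{\mathbf x})\le e^{RT-n\xi_2}=o(1).$$

Play $\mathbf a^{i(\mathbf x)}$ followed by $\mathbf c$. With probability at least $f_{i(\mathbf x)}(\tau)-\Psi_{\mathbf c}(\tau)=1-o(1)$, the first segment of outcomes lies in $E_{i(\mathbf x)}$ and the second segment earns more than $(1+\beta)n/2$. Letting $\gamma\to0$ gives

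$$\liminf_TV_T(e^{RT})\ge\Big(1-\frac R\xi\Big)V(R)+\frac R\xi\cdot\frac{1+\beta}2>V(R).\qquad∎$$
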